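# Secure State Estimation of Hyperbolic and Integrator Systems under Arbitrary Attack Timing via Post-Selection Kalman Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure estimators discard measurements after inspecting them, so the Kalman covariance of the retained set need not describe the actual error. We bound this discrepancy for linear Gaussian systems whose unit-circle modes, if any, form an integrator chain that every sensor observes through its full position only. Without exponentially unstable modes, the squared normalized error is at most a constant times the iterated logarithm of the covariance, plus a variable with an exponential tail. This holds simultaneously for all subsets of clean measurements, uniformly in the horizon, and the order is sharp. With exponentially unstable modes, the bound holds for the filter with a single logarithm. We then reduce sensor attacks on these systems to packet losses. Consider any law of the attacked sensor–time pairs that is independent of the noise, with arbitrary injected values. The minimax mean-square filtering error lies between constant multiples of $\max\mathbb E\,c$ and $\max\mathbb E[c\log(e+c)]$. Here $c$ is the norm of the Kalman covariance after two coupled copies of the attack pattern are deleted, and the maxima run over all couplings. The logarithm cannot be removed, and some restriction on the unit-circle modes is necessary. The estimator that attains the upper bound uses exhaustive search.

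## 1 Introduction

Cyber-physical systems (CPSs) act on sensor readings that an attacker may alter. A common defence is to choose a trustworthy subset of the readings and run a Kalman filter or smoother on it. Chen et al. [1] formulate this choice with binary indicators in their Gaussian–Bernoulli secure (GBS) estimator. They point out that the nominal covariance may be wrong once the subset depends on the data. Their horizon-independent error bound therefore takes another route, which requires enough retained clean readings in every window, almost surely. Bernoulli attacks violate this requirement, because any window is attacked throughout with positive probability.

The limits of secure estimation are best understood for a fixed set of $s$ attacked sensors. Fawzi et al. [2] showed that noiseless recovery requires observability after deleting any $2s$ sensors. Chong et al. [3] built an estimator that compares nested sensor subsets, and Nakahira and Mo [4] treated bounded noise. Mishra et al. [5] obtained optimal time-averaged guarantees under Gaussian noise, with restrictions on the attacker's knowledge. For independently timed corruptions, Chen, Koehler, Moitra and Yau [6] proved excess-risk bounds for power-bounded systems.

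Packet losses are easier, since their locations are known. Critical loss rates were studied by Sinopoli et al. [7], You et al. [8], and Park and Sahai [9]. This theory does not transfer directly to attacks, because a detector chooses its losses by looking at the noise. Or [10] computed how one such rule, the validation gate, distorts the innovations. In regression, Berk et al. [11] showed that protection against all selections of variables can inflate squared errors in proportion to the number of candidates.

This paper shows that, for a broad class of systems, the dynamics prevent such inflation. The main contributions are the following.

1. Under Assumption 1 below, which restricts only the unit-circle modes, the nominal covariance is valid for all observation subsets at once. The loss is a sharp iterated logarithm. With exponentially unstable modes, the result covers filtering and the loss is a logarithm.
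2. For the same systems, we characterize the minimax filtering error under every noise-independent law of attack times, up to a logarithm. An attack costs as much as two copies of its pattern, coupled in the worst way and treated as packet losses.
3. We show that this equivalence can fail polynomially without Assumption 1. For deterministic attack families, a qualitative version holds for every system.
4. We derive thresholds for Markov attacks on a full-rank sensor and for heavy-tailed attack bursts on an integrator chain.

To our knowledge, neither of the first two results has appeared before. The rule that one error costs two erasures is classical in coding theory and underlies [2]–[4]. Optimal couplings were used for adversarial classification by Bhagoji et al. [12]. Our main proof borrows de Boor's dual functionals for B-splines [13], the Combes–Thomas decay argument [14], and a multiscale noise bound in the spirit of Dümbgen and Spokoiny [15].

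Section 2 recalls estimation with a fixed observation set, and Section 3 states the problems. Section 4 gives the selection bound. Section 5 presents the secure estimator and its optimality. Section 6 treats specific attack models, and Section 7 concludes. Longer proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_S^2=x^\top Sx$, and $\rho(A)$ is the spectral radius. We write $\Delta f_k=f_{k+1}-f_k$. An integer interval $I$ has $|I|$ points. The letter $K$ denotes positive constants that may change between occurrences. They depend only on the model parameters, and never on the horizon, the time or the observation set.

## 2 Gaussian Estimation with a Fixed Observation Set

The nominal system has $M$ vector-valued sensors:
$$x_{k+1}=Ax_k+w_k,\qquad y_{k,i}=C_ix_k+v_{k,i}. \tag{1}$$
The variables $x_0$, $w_k$, $v_{k,i}$ are independent centered Gaussians with covariances $P_0,Q,R_i\succ0$. We call them the nominal noises.

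Fix a horizon $N$ and a time $t\le N$, and let $\mathcal I=\{0,\dots,N\}\times\{1,\dots,M\}$. For a fixed $\mathcal O\subseteq\mathcal I$, let $\hat x_{t|\mathcal O}$ be the conditional mean of $x_t$ given the readings in $\mathcal O$. Define
$$e_{t|\mathcal O}=x_t-\hat x_{t|\mathcal O},\qquad P_{t|\mathcal O}=\operatorname{Cov}(e_{t|\mathcal O}),\qquad c(\mathcal O)=\|P_{t|\mathcal O}\|.$$
When $\mathcal O$ depends on the data, these symbols denote the fixed-set quantities evaluated at the realized set.

The matrix $P_{t|\mathcal O}$ is the $t$th diagonal block of $H_{\mathcal O}^{-1}$, where
$$g^\top H_{\mathcal O}g=\|g_0\|_{P_0^{-1}}^2+\sum_{k=1}^N\|g_k-Ag_{k-1}\|_{Q^{-1}}^2+\sum_{(k,i)\in\mathcal O}\|C_ig_k\|_{R_i^{-1}}^2. \tag{2}$$
Hence $c(\mathcal O)$ cannot increase when $\mathcal O$ grows. Since $H_{\mathcal O}\preceq KI$, we also have
$$P_{t|\mathcal O}\succeq K^{-1}I. \tag{3}$$

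## 3 Problem Formulation

### 3.1 System and Attack Models

**Assumption 1 (Unit-circle modes).** In suitable coordinates, $A=\operatorname{diag}(A_s,A_c,A_u)$ with $\rho(A_s)<1$ and $\rho(A_u^{-1})<1$. Any block may be absent. If present, $A_c$ is a chain of $d\ge1$ integrators:
$$x^c=(x^{(1)},\dots,x^{(d)}),\qquad (A_cx^c)^{(l)}=x^{(l)}+x^{(l+1)},\qquad x^{(d+1)}=0,$$
where the vectors $x^{(l)}$ have equal dimension. Each sensor then has the form
$$C_ix=C_i^sx^s+G_ix^{(1)}+C_i^ux^u,$$
with $G_i$ of full column rank.

The assumption covers:

- every hyperbolic system, meaning one with no eigenvalue on the unit circle, with arbitrary sensors;
- every detectable system with one scalar output whose only unit-circle eigenvalue is $1$;
- random-walk, constant-velocity and constant-acceleration models with any number of position sensors.

For the second item, take $x^{(l)}=C^c(A_c-I)^{l-1}x^c$ as coordinates. All systems simulated in [1] satisfy the assumption.

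An attacker controls a set $\mathcal A\subseteq\mathcal I$ that is hidden from the estimator. Readings outside $\mathcal A$ arrive unchanged. Readings in $\mathcal A$ are replaced by arbitrary values, which may depend on $\mathcal A$, on all past and future noises, and on extra randomness. We consider two timing models.

- **Random timing.** The set $\mathcal A$ has an arbitrary law $\mu$ and is independent of the nominal noises.
- **Chosen timing.** The attacker picks $\mathcal A$ from an arbitrary nonempty family $\mathfrak F$ after seeing the noises.

### 3.2 Problems of Interest

**Problem 1.** Bound $\|e_{t|\mathcal O}\|_{P_{t|\mathcal O}^{-1}}$ for all $2^{M(N+1)}$ sets $\mathcal O$ simultaneously.

**Problem 2.** Determine the minimax error
$$\mathcal R=\inf_{\hat x}\ \sup_{\text{attacks}}\ \mathbb E\|\hat x-x_t\|^2,$$
where $\hat x$ ranges over all measurable functions of the received data. We write $\mathcal R(\mu)$ or $\mathcal R(\mathfrak F)$ according to the timing model.

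## 4 State Estimation with Selected Data: A Uniform Error Bound

For fixed $\mathcal O$, the squared normalized error is chi-square distributed. A union bound over all sets gives a bound of order $N$. The next theorem removes the horizon.

**Theorem 1 (Uniform selected-set bound).** *Let Assumption 1 hold, and consider either of two cases:*

*(a) $\rho(A)\le1$ and $0\le t\le N$, with $\psi(c)=\log\log(16+c)$;*

*(b) $t=N$, with $\psi(c)=\log(e+c)$.*

*There is a function $\xi\ge1$ of the nominal noises, with $\mathbb Ee^{\xi}\le K$, such that*
$$\|e_{t|\mathcal O}\|^2_{P_{t|\mathcal O}^{-1}}\le K_0\big(\xi+\psi(c(\mathcal O))\big)\qquad\text{for all }\mathcal O\subseteq\mathcal I. \tag{4}$$
*The constants $K$ and $K_0$ do not depend on $N$ or $t$.*

The proof is in Appendix A.1. By Markov's inequality, the nominal ellipsoid with squared radius $K_0(\log(K/\delta)+\psi(c(\mathcal O)))$ contains the state with probability at least $1-\delta$. This holds for every rule that selects among clean readings, including a noncausal or malicious one. No observability condition is imposed on the selected set.

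**Proposition 1 (Sharpness).** *For $M=1$, $A=C_1=Q=R_1=P_0=1$ and $t=N$, Theorem 1 is false for every $\psi(c)=o(\log\log c)$.*

*Proof.* Let $S_k=w_{N-1}+\dots+w_{N-k}$ and fix a large $k_0$. By the law of the iterated logarithm, with probability tending to one as $N\to\infty$, there is a first $k\in[k_0,N]$ with $S_k^2\ge k\log\log k$.

Retain the times $0,\dots,N-k$, so that $k\le c(\mathcal O)\le k+1$. The error equals $S_k$ plus the filtering error at time $N-k$. Given $k$ and $S_k$, the latter is centered with variance at most one. Thus, for large $N$, the left side of (4) exceeds $\frac12\log\log k$ with probability at least $\frac12$. Since $k_0$ is arbitrary and $\mathbb Ee^\xi\le K$, the claim follows. $\square$

**Remark 1.** Suppose the GBS estimator terminates, at zero tolerance and with penalty $\alpha$, retaining clean readings $\mathcal G$ and corrupted readings $\mathcal B$. Its retained standardized residuals have norm at most $\sqrt\alpha$ [1]. Its normal equations and Theorem 1 therefore give, in either case of that theorem,
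$$\|\hat x_t-x_t\|\le\sqrt{K_0\,c(\mathcal G)\big(\xi+\psi(c(\mathcal G))\big)}+\sqrt\alpha\sum_{(k,i)\in\mathcal B}\big\|(H_{\mathcal G}^{-1})_{tk}C_i^\top R_i^{-1/2}\big\|.$$
This bound needs no window condition.

## 5 Secure State Estimation Method and Optimality Analysis

For two candidate attack sets, define
$$c(\mathcal A,\mathcal A')=c\big(\mathcal I\setminus(\mathcal A\cup\mathcal A')\big).$$
This is the size of the Kalman covariance when both sets are lost.

### 5.1 Penalized Subset Selection

Call $r:\mathfrak F\to(0,\infty)$ a *budget* if
$$c(\mathcal A,\mathcal A')\le\max\{r(\mathcal A),r(\mathcal A')\}\qquad\text{for all }\mathcal A,\mathcal A'\in\mathfrak F. \tag{5}$$
Let $\bar x_{\mathcal O}$ be the fixed-set estimate of $x_t$ computed from the received data. Following the nested comparison of [3], we measure the inconsistency of a candidate by
$$T(\mathcal A)=\max_{\mathcal O\subseteq\mathcal I\setminus\mathcal A}\left(\frac{\|\bar x_{\mathcal I\setminus\mathcal A}-\bar x_{\mathcal O}\|^2}{4K_0\,c(\mathcal O)}-\psi(c(\mathcal O))\right)_+. \tag{6}$$

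> **Algorithm 1: Penalized subset selection**
>
> **Require:** model, received data, family $\mathfrak F$, budget $r$.
> 1. Compute $T(\mathcal A)$ for each $\mathcal A\in\mathfrak F$.
> 2. Choose $\hat{\mathcal A}$ minimizing $T(\mathcal A)+2\log(e+r(\mathcal A))$.
> 3. Return $\hat x=\bar x_{\mathcal I\setminus\hat{\mathcal A}}$.

**Lemma 1.** *Assume either case of Theorem 1, and let the true attack set $\mathcal A$ belong to $\mathfrak F$. For all injected values,*
$$\|\hat x-x_t\|^2\le Ke^{\xi}\,r(\mathcal A)\log(e+r(\mathcal A)). \tag{7}$$
*If $r$ is constant, then also $\|\hat x-x_t\|^2\le Kr(\xi+\psi(r))$.*

*Proof.* For the true set, both estimates in (6) use clean readings only. Inequality (4) and the monotonicity of $c$ give $T(\mathcal A)\le\xi$.

The set $\mathcal O=\mathcal I\setminus(\mathcal A\cup\hat{\mathcal A})$ is clean and appears in the maximum defining $T(\hat{\mathcal A})$. With $c=c(\mathcal O)$,
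$$\|\hat x-x_t\|^2\le2\|\hat x-\bar x_{\mathcal O}\|^2+2\|e_{t|\mathcal O}\|^2\le10K_0\,c\,\big(T(\hat{\mathcal A})+\xi+\psi(c)\big). \tag{8}$$
For constant $r$ we have $T(\hat{\mathcal A})\le\xi$ and $c\le r$, which proves the last claim. In general, step 2 and (5) give
$$T(\hat{\mathcal A})\le\xi+2\log(e+r(\mathcal A)),\qquad e+c\le(e+r(\mathcal A))e^{\xi/2}.$$
Also $r(\mathcal A)\ge c(\mathcal A,\mathcal A)\ge1/K$ by (3). Substitution in (8) yields (7). $\square$

### 5.2 Minimax Error

Let $\Pi(\mu)$ be the set of laws of pairs $(\mathcal A,\mathcal A')$ whose two marginals equal $\mu$.

**Theorem 2 (One attack equals two losses).** *Assume either case of Theorem 1, and write $c=c(\mathcal A,\mathcal A')$. For every law $\mu$,*
$$\frac17\max_{\pi\in\Pi(\mu)}\mathbb E_\pi\,c\ \le\ \mathcal R(\mu)\ \le\ K\max_{\pi\in\Pi(\mu)}\mathbb E_\pi\big[c\log(e+c)\big]. \tag{9}$$
*For every family $\mathfrak F$, with $c^*=\max_{\mathcal A,\mathcal A'\in\mathfrak F}c(\mathcal A,\mathcal A')$,*
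$$\tfrac17c^*\le\mathcal R(\mathfrak F)\le Kc^*\psi(c^*). \tag{10}$$
*The constant $K$ does not depend on $N$, $t$, $\mu$ or $\mathfrak F$. The lower bounds hold for every system (1), even if the attacker can only add signals that are independent of the nominal noises.*

*Proof. Lower bounds.* We use Le Cam's two-point method. Fix $(\mathcal A,\mathcal A')$ and let $\mathcal O$ be the complement of their union. Let $\ell$ be a unit top eigenvector of $P_{t|\mathcal O}$, and set $g_k=(H_{\mathcal O}^{-1})_{kt}\ell/\sqrt c$. Then $g^\top H_{\mathcal O}g=1$ and $\|g_t\|^2=c$.

Consider two attacks. The first controls $\mathcal A$ and adds $C_ig_k$ on $\mathcal A\setminus\mathcal A'$. The second controls $\mathcal A'$ and subtracts $C_ig_k$ on $\mathcal A'$. The first attack with trajectory and noise $(x,v)$ produces the same data as the second with $(x+g,v')$. Here $v'_{k,i}=v_{k,i}-C_ig_k$ on $\mathcal O$, and $v'=v$ elsewhere.

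By (2), this change shifts the whitened noise by a unit vector. The minimum of two standard Gaussian densities whose means are at distance one has integral greater than $0.6$. For every $z$,
$$\|z-x_t\|^2+\|z-x_t-g_t\|^2\ge c/2.$$
The two risks of any estimator therefore sum to at least $0.3c$. This proves the lower bound in (10).

For (9), draw $(\mathcal A,\mathcal A')$ from $\pi$. Each attacker receives its own set, which has law $\mu$, and samples the other from the conditional law. Averaging over $\pi$ gives the claim.

*Upper bounds.* For (10), apply Lemma 1 with $r\equiv c^*$.

For (9), let $\mathfrak F$ be the support of $\mu$ and put $f(c)=c\log(e+c)$. The maximum over $\Pi(\mu)$ is a finite linear program. By duality, there are functions $\Phi_1,\Phi_2$ on $\mathfrak F$ such that
$$\Phi_1(\mathcal A)+\Phi_2(\mathcal A')\ge f(c(\mathcal A,\mathcal A')),\qquad\mathbb E_\mu[\Phi_1+\Phi_2]=\max_\pi\mathbb E_\pi f(c).$$
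Put $\Phi=\Phi_1+\Phi_2$. Since $c$ is symmetric, $\Phi(\mathcal A)+\Phi(\mathcal A')\ge2f(c(\mathcal A,\mathcal A'))$. Hence $\Phi>0$, and $r=f^{-1}\circ\Phi$ is a budget. As $\xi$ and $\mathcal A$ are independent, (7) gives $\mathcal R(\mu)\le K\,\mathbb E_\mu\Phi$. $\square$

Thus an attacker who knows every noise value gains at most a logarithm over one who knows none. The optimal penalty on the indicator pattern is given, to this accuracy, by the dual solution of a transport problem.

### 5.3 Limits of the Equivalence

**Proposition 2.** *Let $t=N$ be large.*

*(i) For the random walk of Proposition 1, there are laws $\mu$ with $\max_\pi\mathbb E_\pi c\le4$ and $\mathcal R(\mu)\ge\frac15\log N$.*

*(ii) For a double integrator with separate position and velocity sensors, there are laws $\mu$ with $\max_\pi\mathbb E_\pi[c\log(e+c)]\le KN\log N$ and $\mathcal R(\mu)\ge N^2/K$.*

Appendix A.2 gives the constructions. Part (i) shows that the logarithm in (9) is needed. Part (ii) shows that the upper bound in (9), and hence (4), can fail without Assumption 1. The reason is that a small undetectable velocity bias accumulates in the position. For chosen timing, a weaker equivalence holds in general.

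**Proposition 3 (Arbitrary systems).** *Consider any system (1) and any family of subsets of $\{0,1,\dots\}\times\{1,\dots,M\}$. Let $\mathfrak F_N$ be its restriction to horizon $N$, take $t=N$, and let $\bar c$ be the supremum of $c^*$ over $N$. Then*
$$\tfrac17\bar c\le\sup_N\mathcal R(\mathfrak F_N)\le K\bar c^{\,2}.$$
*In particular, a horizon-independent mean-square bound is achievable if and only if $\bar c<\infty$.*

The proof is in Appendix A.3.

## 6 Applications to Persistent Attacks

In this section $M=1$ and $t=N$, and constants may also depend on the timing parameters. We call the system *securely estimable* if the minimax error is bounded in $N$. In both corollaries below, the estimator does not need to know the timing parameters.

### 6.1 Markov Attacks

**Corollary 1.** *Let Assumption 1 hold, with $\rho(A)>1$ and $C_1$ of full column rank. Let the attack indicators form a stationary Markov chain in which an attack starts with probability $a$ and stops with probability $b$, where $0<a<b<1$. Put*
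$$\gamma=\sqrt{(1-a)(1-b)}+\sqrt{ab}.$$
*The system is securely estimable if $\rho(A)^2\gamma<1$, and it is not if $\rho(A)^2\gamma>1$.*

*Proof.* If $\mathcal A\cup\mathcal A'$ ends with a run of exactly $m$ times, then
$$\rho(A)^{2m}/K\le c\le K\sum_{j\le m}\|A^j\|^2. \tag{11}$$
Let $p$ be an indicator word of length $m\ge1$, with $n_1$ ones and $n_0$ zeros, and let $\bar p$ be its complement. The numbers of runs of ones and of zeros differ by at most one. Hence, up to constant factors,
$$\frac{\mu(p)}{\mu(\bar p)}\asymp\Big(\frac{1-b}{1-a}\Big)^{n_1-n_0}. \tag{12}$$
Moreover, $\sqrt{\mu(p)\mu(\bar p)}$ is a constant times $\gamma^m$ times the probability of $p$ under the symmetric stationary chain with switching probability $\sqrt{ab}/\gamma$.

If $n_1\ge n_0$, then (12) gives $\mu(p)\le K\sqrt{\mu(p)\mu(\bar p)}$. So at least half of the last $m$ readings are attacked with probability at most $K\gamma^m$. Let $L(\mathcal A)\in[0,N+1]$ be the largest $m$ for which this happens. By (11), $r=K\sum_{j\le L}\|A^j\|^2$ is a budget. If $\rho(A)^2\gamma<1$, the expectation of (7) is bounded in $N$.

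Conversely, take $m=N+1$. Under the symmetric chain, $|n_1-n_0|\le K\sqrt m$ with probability at least $\frac12$, by Chebyshev's inequality. A maximal coupling therefore makes $\mathcal A'$ the complement of $\mathcal A$ with probability
$$\sum_p\min\{\mu(p),\mu(\bar p)\}\ge\gamma^me^{-K\sqrt m}.$$
If $\rho(A)^2\gamma>1$, the lower bound in (9) diverges by (11). $\square$

For packet losses with the same timing, the corresponding factor is $1-b$ in place of $\gamma$ [8]. Unlike the loss threshold, the attack threshold depends on how often bursts begin.

### 6.2 Heavy-Tailed Bursts

**Corollary 2.** *Let Assumption 1 hold with $A=A_c$, a chain of $d$ integrators. At every time, start an attack burst whose length is an independent copy of an integer $B\ge0$ with $\mathbb EB<\frac12$. The system is securely estimable if $\mathbb EB^p<\infty$ for some $p>2d$. It is not if $\mathbb EB^{2d}=\infty$.*

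*Proof.* If the last $m$ times contain $d$ retained readings, then $c\le Km^{2d-1}$. To see this, predict the positions at $N+1,\dots,N+d$ by interpolating those readings. Each prediction error is a divided difference of order $d$, over a span $s\le m+d$, times a factor of at most $s^d$. By Step 2 of Appendix A.1, the divided difference has variance at most $K/s$. These $d$ positions determine $x_N$ up to noise of bounded variance.

Let $L(\mathcal A)$ be the largest $m\le N+1$ such that at least $(m-d)/2$ of the last $m$ readings are attacked. The preceding bound and the prior bound $c\le K(N+1)^{2d-1}$ show that $r=KL^{2d-1}$ is a budget.

Let $B_j$ be the length of the burst started at time $N+1-j$, extended to an infinite i.i.d. sequence. Choose $\eta>0$ with $\mathbb EB+2\eta<\frac12$. If $B_j<\eta j$ for all $j>m$, then bursts that start before a final window of length $m'\ge m$ cover at most $\eta m'$ of it. For large $m$ it follows that
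$$\mathbb P(L\ge m)\le\mathbb P\Big(\sup_{m'\ge m}\frac1{m'}\sum_{j\le m'}B_j>\mathbb EB+\eta\Big)+\sum_{j>m}\mathbb P(B\ge\eta j).$$
The Baum–Katz theorem [16] states that the first term is summable against $m^{p-2}$ when $\mathbb EB^p<\infty$ and $p>1$. So is the second, by exchanging the sums. Thus $\mathbb EL^{p-1}$ is bounded in $N$, and (7) proves the first claim.

Conversely, the last $m$ readings are all attacked with probability at least $\frac12\sum_{j=m}^{N+1}\mathbb P(B\ge j)$. In that event $c\ge m^{2d-1}/K$. If $\mathbb EB^{2d}=\infty$, the lower bound in (9) diverges already for $\mathcal A'=\mathcal A$. $\square$

**Remark 2.** A clean majority is not necessary. Let $C_1$ have full column rank. Let the clean times be an unknown shift, modulo $m^2$, of
$$S=\{0,\dots,m-1\}\cup\{0,m,\dots,(m-1)m\}.$$
Every residue is a difference of two elements of $S$, so any two shifts share a clean time in each period. Proposition 3 then gives a bounded error, although the attacker controls a fraction greater than $1-2/m$ of the readings.

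## 7 Conclusion

Under Assumption 1, data-dependent selection of clean readings inflates the Kalman filtering covariance by at most a logarithm of its size. Without exponentially unstable modes the inflation is an iterated logarithm, and smoothing is covered as well. As a result, the limits of secure estimation under arbitrary attack timing can be read from a packet-loss problem with two coupled loss patterns.

Several limitations remain. Algorithm 1 is exhaustive, and its constant $K_0$ is not given numerically. We do not know whether the logarithm in Theorem 1(b) can be improved in general. Smoothing with exponentially unstable modes is not treated, and for oscillatory modes on the unit circle our only upper bound is Proposition 3.

## A Appendix

### A.1 Proof of Theorem 1

We construct a well-conditioned basis of the retained data whose elements depend mainly on nearby noise. We then show that few basis elements contribute to the error.

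Work in the coordinates of Assumption 1. This preserves the left side of (4) and changes $c(\mathcal O)$ by at most a constant factor. If the chain is absent, put $d=0$ and omit the variables $q,u,z,\delta$ below. All covariances are computed for a fixed $\mathcal O$.

**Step 1: Local variables.** Put $w_{-1}=x_0$, $w_k=0$ for $k<-1$, and $x_k=0$ for $k<0$. Continue the process noise beyond $N$. Let $\theta=x_N^u$, $F=A_u^{-1}$ and $q_k=x_k^{(1)}$. Define
$$\zeta_k=x_k^u-F^{N-k}\theta=-\sum_{l=k}^{N-1}F^{l+1-k}w_l^u\qquad(-1\le k\le N),$$
$$\tilde y_{k,i}=y_{k,i}-C_i^uF^{N-k}\theta=G_iq_k+\nu_{k,i},\qquad\nu_{k,i}=C_i^sx_k^s+C_i^u\zeta_k+v_{k,i},$$
$$u_k=\Delta^dq_k=\sum_{l=1}^d\Delta^{d-l}w_k^{(l)}.$$
Let $\nu_k$ stack the $\nu_{k,i}$ of all sensors. Set $\nu_{-1}=\zeta_{-1}$, and $\nu_k=0$ outside $[-1,N]$.

Fix $\varrho\in(0,1)$ larger than $\rho(A_s)$ and $\rho(F)$. Call a linear function of the noises *local to $I$* if its coefficients on $w_k$ and $v_{k,i}$ have norm at most $K|I|^{-1/2}\varrho^{\operatorname{dist}(k,I)}$. Both $u_k$ and $\nu_k$ are local to $\{k\}$. If $U$ and $U'$ are local to $I$ and $I'$ with $|I|\le|I'|$, summing products of coefficients gives
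$$\|\operatorname{Cov}(U,U')\|\le K\big(|I|/|I'|\big)^{1/2}\varrho^{\operatorname{dist}(I,I')/2}. \tag{13}$$

Let $V=\{t,\dots,t+d-1\}$. In case (a) there is no block $x^u$, and in case (b) $x_t^u=\theta$. In both cases,
$$x_t=\eta+\text{a linear function of }\theta\text{ and }(q_k)_{k\in V}, \tag{14}$$
where $\eta$ is local to $\{t\}$ and does not depend on $\mathcal O$.

**Step 2: A basis for the data.** Let the knots $\tau_1<\tau_2<\cdots$ list the times in $V$ and the times with a retained reading. For $j\le0$, put $\tau_j=j-1$ and $z_{\tau_j}=0$.

At a knot $k=\tau_j$ with $j\ge1$, stack the retained $\tilde y_{k,i}$ into $\tilde y_k$ and the corresponding $G_i$ into $\mathbf G$.

- If $k\notin V$, put $z_k=\mathbf G^\dagger\tilde y_k$ and $\sigma_j=\mathbf U^\top\tilde y_k$. Here $\mathbf G^\dagger$ is the pseudoinverse, and the columns of $\mathbf U$ form an orthonormal basis of $\operatorname{range}(\mathbf G)^\perp$. If $d=0$, take $\mathbf U=I$.
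- If $k\in V$, put $z_k=q_k$ and $\sigma_j=\tilde y_k-\mathbf Gq_k$.

Some $\sigma_j$ may be empty. Put $\sigma_0=\zeta_{-1}$. Then $\sigma_j$ and $z_{\tau_j}-q_{\tau_j}$ are linear functions of $\nu_{\tau_j}$ with uniformly bounded coefficients.

For $j\ge1$, let $I_j=[\tau_{j-d},\tau_j]$ and $s_j=\tau_j-\tau_{j-d}$. With square brackets denoting divided differences, define
$$\lambda_j(f)=(d-1)!\,\sqrt{s_j}\;[\tau_{j-d},\dots,\tau_j]f,\qquad\delta_j=\lambda_j(z).$$
Each value of $f$ enters $\lambda_j$ with a coefficient of size at most $Ks_j^{-1/2}$. Indeed, one factor in its denominator is at least $s_j/2$, and the others are at least one.

On integer nodes, $l!$ times a divided difference of order $l$ is a convex combination of values $\Delta^lf_k$ with $k$ between the extreme nodes. This follows by induction on the span, inserting a new integer node $\tau\in(\tau',\tau'')$ through the identity
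$$(\tau''-\tau')[\tau',S,\tau'']=(\tau-\tau')[\tau',S,\tau]+(\tau''-\tau)[\tau,S,\tau''].$$
Apply this fact with $l=d-1$ to both terms in the recursive definition of a divided difference of order $d$. It shows that $\sqrt{s_j}\,\lambda_j(f)$ is a convex combination of terms $\pm\sum_{k\in J}\Delta^df_k$ over subintervals $J\subseteq I_j$. Consequently,
$$\lambda_j(f)=\sum_{k\in I_j}b_j(k)\Delta^df_k,\qquad|b_j(k)|\le s_j^{-1/2},\qquad\|\lambda_j(q)\|\le s_j^{-1/2}\max_{J\subseteq I_j}\Big\|\sum_{k\in J}u_k\Big\|. \tag{15}$$

Thus $\delta_j$ is local to $I_j$, and $\sigma_j$ is local to $\{\tau_j\}$. Denote all these vectors by $\varphi_a$, with interval $I(a)$ and knot index $j(a)$. There are at most two for each index. By triangularity, they linearly determine all the $z_{\tau_j}$. They therefore determine $(q_k)_{k\in V}$, $\theta=-A_u^{N+1}\sigma_0$, and every retained $y_{k,i}$.

**Step 3: Conditioning and decay.** Let $\Sigma$ be the covariance of $\varphi=(\varphi_a)$. Define
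$$h(I)=\log\Big(1+\frac{\operatorname{dist}(t,I)}{|I|}\Big)+\log(1+\log|I|),$$
$$D(a,b)=|j(a)-j(b)|+|h(I(a))-h(I(b))|.$$
The function $D$ is a pseudometric. We have $|j(a)-j(b)|\le d+\operatorname{dist}(I(a),I(b))$ and $\operatorname{dist}(t,I')\le\operatorname{dist}(t,I)+|I|+\operatorname{dist}(I,I')$. Hence
$$D(a,b)\le K\Big(1+\Big|\log\frac{|I(a)|}{|I(b)|}\Big|+\operatorname{dist}(I(a),I(b))\Big).$$
By (13), $\|\Sigma_{ab}\|\le Ke^{-D(a,b)/K}$. The Schur test then gives $\Sigma\preceq KI$.

For the lower bound, fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Following [13], set
$$f_j(x)=\frac{\sqrt{s_j}}{(d-1)!}\;\chi\Big(\frac{x-\tau_{j-d}}{s_j}\Big)\prod_{l=1}^{d-1}(x-\tau_{j-l}).$$
This function vanishes at all knots up to $\tau_{j-1}$. It agrees with a polynomial of degree $d-1$ at all knots from $\tau_{j-d+1}$ on. Hence $\lambda_i(f_j)=0$ for $i\ne j$, and direct evaluation gives $\lambda_j(f_j)=1$.

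The $d$th derivative of $f_j$ is bounded by $Ks_j^{-1/2}$ and vanishes outside $I_j$. So $\Delta^df_j$ has $\ell_2$ norm at most $K$ and is supported in $[\tau_{j-d}-d,\tau_j]$. These supports have bounded overlap. For any vectors $\alpha_j$, we recover $\alpha_j$ by pairing $\sum_i\alpha_ib_i$ with $\Delta^df_j$. Cauchy–Schwarz gives
$$\sum_j\|\alpha_j\|^2\le K\sum_k\Big\|\sum_j\alpha_jb_j(k)\Big\|^2. \tag{16}$$

Now let $U_1=\sum\alpha_j^\top\delta_j$ and $U_2=\sum\beta_j^\top\sigma_j$. The standard deviation of a linear function of the noises is at least $K^{-1}$ times the norm of any subset of its coefficients.

The coordinates $x_0^c,w_0^{(d)},w_1^{(d)},\dots$ enter $U_1+U_2$ only through $u$. When all other coordinates are zero, $u_k=w_k^{(d)}$ for $k\ge0$, and $(u_{-d},\dots,u_{-1})$ is a fixed invertible triangular function of $x_0^c$. By (16),
$$\operatorname{sd}(U_1+U_2)\ge\|\alpha\|/K.$$
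The coefficients on $v$ and $x_0^u$ give $\operatorname{sd}(U_2)\ge\|\beta\|/K$, while $\operatorname{sd}(U_1)\le K\|\alpha\|$. These three bounds imply $\Sigma\succeq K^{-1}I$.

Finally, fix $b$ and let $W$ be block diagonal with blocks $e^{\varepsilon D(a,b)}I$. For small $\varepsilon$, the triangle inequality for $D$ and the Schur test give $\|W\Sigma W^{-1}-\Sigma\|\le K\varepsilon$. For a sufficiently small fixed $\varepsilon>0$, it follows that $\|W\Sigma^{-1}W^{-1}\|\le K$. Thus $\|(\Sigma^{-1})_{ab}\|\le Ke^{-\varepsilon D(a,b)}$. By Cauchy–Schwarz, the vector $\varphi^*=\Sigma^{-1}\varphi$ satisfies
$$\|\varphi_a^*\|^2\le K\sum_be^{-\varepsilon D(a,b)}\|\varphi_b\|^2. \tag{17}$$

**Step 4: One noise bound for all sets.** For an integer interval $I$, define
$$Z(I)=|I|^{-1/2}\Big(\max_{J\subseteq I}\Big\|\sum_{k\in J}u_k\Big\|+\max_{k\in I}\|\nu_k\|\Big),$$
where $J$ ranges over intervals. This variable does not depend on $\mathcal O$, and Step 2 gives $\|\varphi_a\|\le KZ(I(a))$.

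The sequence $u$ is a sum of finitely many Gaussian sequences, each with independent terms of bounded variance. Lévy's maximal inequality for $u$ and a union bound for $\nu$ give $\mathbb Ee^{Z(I)^2/K_1}\le2$ for all $I$, if $K_1$ is large.

Put $Y_L=\sum_{|k-t|\le L}(\|u_k\|^2+\|\nu_k\|^2)$ for $L\ge1$. This is the squared norm of a Gaussian vector of dimension at most $KL$, whose covariance is at most $KI$ by (13). After enlarging $K_1$, we have $\mathbb Ee^{Y_L/K_1}\le e^L$ and $\mathbb Ee^{\|\eta\|^2/K_1}\le2$.

Let $J_{l,m}=t+[m2^l,(m+2)2^l)$, and define $\xi$ by
$$e^{\xi}=e+e^{\|\eta\|^2/K_1}+\sum_{L\ge1}e^{Y_L/K_1-2L}+\sum_{l\ge0}\sum_{m\in\mathbb Z}\frac{e^{Z(J_{l,m})^2/K_1}}{(1+l)^2(1+|m|)^2}.$$
Then $\xi\ge1$ and $\mathbb Ee^\xi\le K$.

Every interval $I$ lies in some $J_{l,m}$ with $2^{l-1}<|I|\le2^l$ and $|m|\le2+\operatorname{dist}(t,I)/|I|$. For this choice, $Z(I)\le2Z(J_{l,m})$. Hence, for all $\mathcal O$ at once,
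$$\|\eta\|^2\le K\xi,\qquad Y_L\le K(\xi+L),\qquad\|\varphi_a\|^2\le K\big(\xi+h(I(a))\big). \tag{18}$$
Since $h(I(b))\le h(I(a))+D(a,b)$, inequality (17) also gives
$$\|\varphi_a^*\|^2\le K\big(\xi+h(I(a))\big). \tag{19}$$
Write $m_a=\operatorname{dist}(t,I(a))$. At most $K(m+1)$ blocks have $m_a\le m$, so (19) implies
$$\sum_a|I(a)|^{-1/4}\varrho^{m_a/4}\|\varphi_a^*\|\le K\sqrt\xi. \tag{20}$$

**Step 5: Expansion of the error.** Write $c=c(\mathcal O)$. The left side of (4) is the supremum of $E^2$ over variables $E=\ell^\top e_{t|\mathcal O}$ with $\ell^\top P_{t|\mathcal O}\ell=1$. For such $\ell$, (3) gives $\|\ell\|\le K$.

By (14) and Step 2, $E-\ell^\top\eta$ is a linear function of $\varphi$. Therefore, identically in the noises,
$$E=\ell^\top\eta+\sum_a\kappa_a^\top\varphi_a^*,\qquad\kappa=\operatorname{Cov}(\varphi,E-\ell^\top\eta),\qquad\|\kappa\|\le K. \tag{21}$$
The last bound follows from $\Sigma\preceq KI$. The term $\ell^\top\eta$ is at most $K\sqrt\xi$ in size. By (13),
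$$\|\operatorname{Cov}(\varphi_a,\ell^\top\eta)\|\le K|I(a)|^{-1/2}\varrho^{m_a/2}. \tag{22}$$

The variable $E$ is uncorrelated with every retained $y_{k,i}$, and $\|\operatorname{Cov}(x_t,E)\|=\|P_{t|\mathcal O}\ell\|\le\sqrt c$. It follows that:

- its covariance with $q_k$, for $k\in V$, has norm at most $K\sqrt c$;
- in case (a), its covariance with each retained $\tilde y_{k,i}$ is zero;
- in case (b), its covariance with each retained $\tilde y_{k,i}$ has norm at most $K\sqrt c\,\varrho^{N-k}$, and the same holds for $\zeta_{-1}$ with $k=-1$.

Each $\varphi_a$ combines boundedly many of these variables, at times in $I(a)$, with coefficients of norm at most $K|I(a)|^{-1/2}$. Together with (22) and (3), this gives
$$\|\kappa_a\|\le K\sqrt c\,|I(a)|^{-1/2}\varrho^{m_a/2}. \tag{23}$$

*Case (a).* If $I(a)$ misses $V$, then $\operatorname{Cov}(\varphi_a,E)=0$. By (20) and (22), all such blocks together contribute at most $K\sqrt\xi$ to (21). At most $K$ blocks meet $V$. For each of them, (19), (21) and (23) give
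$$\|\kappa_a\|^2\|\varphi_a^*\|^2\le K\min\Big\{1,\frac c{|I(a)|}\Big\}\big(\xi+\log(1+\log|I(a)|)\big)\le K\big(\xi+\log\log(16+c)\big).$$
This proves (4) in case (a).

*Case (b).* Let $L=\lceil K_2\log(e+c)\rceil$, with $K_2$ so large that $\sqrt c\,\max\{e^{-L/4},\varrho^{L/4}\}\le1$. Let $\mathcal J$ consist of the blocks with $m_a\le L$ and $|I(a)|\le e^L$. By (20) and (23), the other blocks contribute at most $K\sqrt\xi$. By (17) and (21),
$$\Big|\sum_{a\in\mathcal J}\kappa_a^\top\varphi_a^*\Big|^2\le K\sum_{a\in\mathcal J}\sum_be^{-\varepsilon D(a,b)}\|\varphi_b\|^2. \tag{24}$$

First consider blocks $b$ with $I(b)\subseteq[t-L,t+d]$. Cauchy–Schwarz gives $\|\varphi_b\|^2\le K\sum_{k\in I(b)}(\|u_k\|^2+\|\nu_k\|^2)$. The intervals have bounded overlap, so these blocks contribute at most $KY_{L+d}\le K(\xi+L)$ to (24).

Every other interval $I(b)$ starts before $t-L$. Assume $\mathcal J$ is nonempty, and let $j_0$ be the index of the first knot at or after $t-L$. Then $j(b)<j_0+d$, whereas $j(a)\ge j_0$ for $a\in\mathcal J$. Since $h(I(a))\le2L$, inequality (18) gives
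$$e^{-\varepsilon D(a,b)}\|\varphi_b\|^2\le K(\xi+L)e^{-\varepsilon|j(a)-j(b)|/2}.$$
The sum over these pairs is at most $K(\xi+L)$. Hence $E^2\le K(\xi+\log(e+c))$, which proves case (b). $\square$

### A.2 Proof of Proposition 2

*(i)* Let $\mathcal A=\mathcal I$ with probability $1/N$, and $\mathcal A=\emptyset$ otherwise. Under every coupling, $\mathbb Ec\le1+2(N+1)/N\le4$.

Suppose an estimator has worst-case risk $\varpi<\infty$. Its mean-square error on clean data is then at most $2\varpi$. Let the attacker substitute an independent clean record whose final state $x_N'$ is conditioned on $(x_N')^2\ge\frac12(N+1)\log N$. For large $N$, this event has probability at least $N^{-1/2}$. Under attack, therefore,
$$\mathbb E(\hat x-x_N')^2\le2\varpi\sqrt N,\qquad\mathbb E\hat x^2\ge\tfrac14N\log N-2\varpi\sqrt N.$$
Under attack, $\hat x$ is independent of the centered true state. Hence $\varpi\ge\frac14\log N-2\varpi/\sqrt N$, which proves the claim.

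*(ii)* Take
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad C_1=(1\ \ 0),\qquad C_2=(0\ \ 1),$$
with identity noise covariances. Attack sensor 1 at all times, and attack sensor 2 independently with probability $\frac14$.

Under any coupling, let $a_k$ be the age at time $k$ of the last velocity reading outside $\mathcal A\cup\mathcal A'$, with $a_k=k+1$ if there is none. If $a_k\ge m$, one of the two patterns covers at least half of $m$ given times. Hoeffding's inequality gives $\mathbb P(a_k\ge m)\le2e^{-m/8}$.

Estimate each velocity by the last retained reading, or by zero if there is none, and sum these estimates to obtain the position. Errors from different gaps are independent, so $c\le K\sum_k(1+a_k)^2$. Thus $\mathbb Ec\le KN$. Since always $c\le KN^3$, the first claim follows.

For the second claim we use overlapping contamination neighborhoods, as in Huber [17]. Let $\phi$ be the standard normal density. The function $\frac34\max\{\phi,\phi(\cdot-\frac12)\}$ has integral less than one, so some probability density $f$ dominates it. The attacker can therefore make the errors of sensor 2 independent with common density either $f$ or $f(\cdot+\frac12)$. In both cases it sets sensor 1 to zero.

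The trajectory $x_k$ under the first attack and the trajectory $x_k+(k/2,\,1/2)^\top$ under the second give the same law of the data. These trajectories have the same process noise. Their initial states differ by $\frac12$ and their final positions by $N/2$. The two-point argument in the proof of Theorem 2 gives $\mathcal R(\mu)\ge N^2/K$. $\square$

### A.3 Proof of Proposition 3

The lower bound is part of Theorem 2. For the upper bound, assume $\bar c<\infty$, and let $\mathcal O$ be the complement of a union of two members of $\mathfrak F_N$. All filtering covariances along $\mathcal O$ have norm at most $\bar c$.

For a unit vector $\ell$, write $\ell^\top e_{N|\mathcal O}=\sum_{k=0}^Na_k^\top\omega_k$, where $\omega_k$ is the whitened vector $(w_{k-1},v_{k,1},\dots,v_{k,M})$. Put $V_k=\sum_{l\le k}\|a_l\|^2$, so that $V_N\le\bar c$.

For $k\ge1$, let $\lambda_k$ be the coefficient of the prediction error at time $k$ in $\ell^\top e_{N|\mathcal O}$. That error equals $w_{k-1}$ plus $A$ times the previous filtering error. Hence $V_{k-1}\le\|A\|^2\bar c\,\|\lambda_k\|^2$ and $V_k-V_{k-1}\ge\lambda_k^\top Q\lambda_k$. It follows that
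$$V_{k-1}\le(1-2\varepsilon)V_k,\qquad2\varepsilon=(1+K\bar c)^{-1}.$$
Summation by parts gives $\sum_k(1-\varepsilon)^{k-N}\|a_k\|^2\le2\bar c$. By Cauchy–Schwarz,
$$\|e_{N|\mathcal O}\|^2\le\Xi:=2\bar c\sum_{k=0}^N(1-\varepsilon)^{N-k}\|\omega_k\|^2.$$
The variable $\Xi$ does not depend on $\mathcal O$, and $\mathbb E\,\Xi\le K\bar c^{\,2}$.

Choose $\hat{\mathcal A}\in\mathfrak F_N$ to minimize
$$\max_{\mathcal A'\in\mathfrak F_N}\big\|\bar x_{\mathcal I\setminus\hat{\mathcal A}}-\bar x_{\mathcal I\setminus(\hat{\mathcal A}\cup\mathcal A')}\big\|.$$
The true set achieves a value of at most $2\sqrt\Xi$, and hence so does $\hat{\mathcal A}$. Taking $\mathcal A'$ to be the true set gives $\|\bar x_{\mathcal I\setminus\hat{\mathcal A}}-x_N\|\le3\sqrt\Xi$. $\square$
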